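# Between LMS and the Kalman Filter: The Exact Value of Reusing Data in High-Dimensional Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

A random walk in $d$ dimensions is to be tracked from a linear regression with independent Gaussian regressors, noise and increments, whose covariances are known. We consider all algorithms that have $o(d^2)$ bits of working memory and read samples from a read-only archive, in any data-dependent order, using on average $k$ reads per new sample. We determine their smallest mean square prediction error, for every integer $k\ge1$, in the limit where first $d\to\infty$, with normalized increments of size $1/d$ per coordinate, and then the ratio of horizon to dimension tends to infinity. It equals

$$\min_{0<a<k}\Big(1-\frac ak\Big)^{-k}\Big(R_2+\frac{\tau^2}{4a}\Big),$$

where $R_2>0$ is the noise variance and $\tau$ measures the drift. For $k=1$ this is the error of LMS with the best gain matrix. As $k\to\infty$ it decreases to the error of the Kalman filter. The bound is attained in the limit by averaging LMS steps over blocks and then averaging the results once more.

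## 1 Introduction

Following a drifting parameter at low cost is a classical task of adaptive filtering [7], [9]. In the standard formulation the data obey

$$y_t=\varphi_t^T\theta_t+e_t,\qquad \theta_t=\theta_{t-1}+w_t,\qquad \theta_t\in\mathbb R^d. \tag{1}$$

The Kalman filter is optimal, but it stores and updates a $d\times d$ matrix. The LMS algorithm with a fixed gain matrix $P$,

$$\hat\theta_{t+1}=\hat\theta_t+P\varphi_t(y_t-\varphi_t^T\hat\theta_t), \tag{2}$$

updates a single vector. For constant parameters, averaging the iterates removes the difference in asymptotic accuracy [15]. Ljung [8] asked how much of this survives in tracking. He showed that a second round of averaging reproduces least squares with forgetting, and so in general falls short of the Kalman filter.

The question behind that study is wider. *How much of the Kalman filter's accuracy can any scheme obtain with a given multiple of the effort of LMS?*

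We answer it for independent Gaussian data with known covariances, in the limit of large $d$, which is where cost matters. Effort is measured by the number of times that samples are read. The working memory is subquadratic in $d$, and computation is otherwise free. The class contains finite-precision versions of averaging and momentum schemes, low-rank approximations of the Kalman filter, data-reusing LMS [16], and rules that select old samples according to their residuals. The result is Theorem 1 in Section 6.

Memory lower bounds for one-pass regression were proved in [3], [13] and [17]. Sharan, Sidford and Valiant [17] also asked for the trade-off between memory, error and the number of reads from a read-only store. Bounds for several passes are known for other problems [4], [10]. These results give orders of magnitude for constant parameters. Exact limits are known for restricted classes, such as first-order methods [2] and streaming procedures that retain only marginals [11]. Here the constant is exact, the parameter drifts, and both the updates and the reading order are arbitrary.

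Several ideas are borrowed. The algorithm is a block form of expectation propagation [12], and the recursion (12) is a state evolution of the kind used in [2], [11]. The lower bound builds on the Bayesian Cramér–Rao inequality [18], which was applied to communication protocols in [1]. Dividing the cost of memory among many posterior samples is taken from [13]. The use of a Gaussian channel of random strength comes from stochastic localization [5].

## 2 Optimal Tracking in High Dimensions

The following is assumed throughout.

**Assumption A.** We have $\theta_0=0$. The variables $\varphi_t\sim N(0,Q)$, $w_t\sim N(0,R_1)$ and $e_t\sim N(0,R_2)$ are all independent, and $R_2>0$ is fixed. The eigenvalues of $(Q^{1/2}R_1Q^{1/2})^{1/2}$ are $\gamma_1/d,\dots,\gamma_d/d$. The $\gamma_j$ lie in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$, and their empirical distribution converges to a limit with mean $\tau$.

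With this scaling the tracking error is comparable to the noise. The horizon is $N=\lfloor\Lambda d\rfloor$ with $\Lambda\ge1$, and the criterion is

$$V=\frac1N\sum_{t=1}^N E(y_t-\varphi_t^T\hat\theta_t)^2 .$$

For integers $k\ge1$ define

$$v_k=\min_{0<a<k}\Big(1-\frac ak\Big)^{-k}\Big(R_2+\frac{\tau^2}{4a}\Big),\qquad v_\infty=\min_{a>0}\,e^{a}\Big(R_2+\frac{\tau^2}{4a}\Big). \tag{3}$$

The sequence $v_k$ decreases strictly to $v_\infty$.

In all proofs we change coordinates and scale so that $Q=I$, $R_2=1$ and $R_1=\operatorname{diag}(\gamma_j^2/d^2)$. Limits refer to $d\to\infty$. The letter $c$ denotes constants that depend only on $k$, $\Lambda$ and the fixed quantities in Assumption A. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

A simpler estimation problem will serve for comparison. Let $\Theta=(\theta_1,\dots,\theta_N)$ have covariance matrix $C$. A *profile* is a vector $J\in[0,\infty)^N$, which we identify with the matrix $\operatorname{diag}(J_iI)$. In the *comparison model* each $\theta_i$ is observed directly, in independent noise $N(0,I/J_i)$. The posterior covariance and the error at time $s$ are

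$$\Sigma_J=(I+CJ)^{-1}C,\qquad m_J(s)=\operatorname{tr}\Sigma_J(s,s).$$

The $d\times d$ blocks $H_i=\Sigma_J(s,i)$ are diagonal. Since $\Sigma_J\preceq C$, the Cauchy–Schwarz inequality gives

$$\|H_i\|\le \frac cd,\qquad \|H_i-H_{i'}\|\le \frac cd\sqrt{\frac{|i-i'|}{d}} . \tag{4}$$

We call any family of diagonal matrices that satisfies (4) *regular*. We also have

$$|m_J(s)-m_J(s')|\le c\sqrt{\frac{|s-s'|}d},\qquad \frac{\partial m_J(s)}{\partial J_i}=-\|\Sigma_J(s,i)\|_F^2\in\Big[-\frac cd,0\Big]. \tag{5}$$

## 3 Tracking Algorithms with Several Rounds over the Data

A *$(k,S)$-algorithm* has a state of $S$ bits. It also knows the time $t$ and the number of reads made so far. On this basis it repeatedly chooses one of two actions:

1. Read a sample $(\varphi_i,y_i)$ of its choice, with $i<t$. Replace the state by any measurable function of the state and that sample.
2. Deliver $\hat\theta_t$ as a function of the state, and move to time $t+1$.

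At most $kN$ reads are allowed in all, including first readings. The rules may depend on $Q,R_1,R_2,N$ and on independent random numbers. LMS has $k=1$.

We now construct an algorithm that reads each sample at $k$ prescribed ages. Let $a$ be a minimizer in the definition of $v_k$, and put $U_j=v_k(1-a/k)^{j-1}$. The first-order condition for $a$ reads $U_k=\tau^2/(4a^2)$. Since $(1+\tau\sqrt U/2)/U$ decreases in $U$, it follows that

$$U_{k+1}=1+\tfrac\tau2\sqrt{U_k},\qquad U_{j+1}>1+\tfrac\tau2\sqrt{U_j}\quad(j<k). \tag{6}$$

Take ages $0=x_1\le\dots\le x_k<x_{k+1}=\infty$, in units of $d$ samples, and let $J(x)=1/U_j$ on $[x_j,x_{j+1})$. Consider a Brownian motion with variance rate $\gamma^2$, observed with precision $J(x)$ at age $x$. Its smoothing variance is $p=1/(f+g)$, where the information from older and from newer data satisfies

$$f'=\gamma^2f^2-J,\qquad g'=J-\gamma^2g^2, \tag{7}$$

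with $f=1/(\gamma\sqrt{U_k})$ on $[x_k,\infty)$ and $g(0)=0$. Let $m(x)$ be the mean of $p(x)$ over the limiting distribution of $\gamma$. Then $1+m(\infty)=U_{k+1}$. From (7) we get $(\gamma^2fg/(f+g))'=-Jp'$. Integration and averaging over $\gamma$ give

$$\sum_{j=1}^k\frac{m(x_j)-m(x_{j+1})}{U_j}=\frac{\tau}{2\sqrt{U_k}}=a. \tag{8}$$

**Lemma 1.** *The ages can be chosen so that $1+m(x_j)\le U_j$ for $j=1,\dots,k$.*

**Proof.** For $j<k$ let $\Delta_j=x_{j+1}-x_j$ and $\psi_j=1+m(x_{j+1})-U_{j+1}$. At age $x_{j+1}$,

$$f\ge \frac1{\gamma\sqrt{U_j}},\qquad g\ge\frac{\tanh(\gamma\Delta_j/\sqrt{U_j})}{\gamma\sqrt{U_j}}.$$

By (6) there is therefore a $\bar\Delta$ such that $\Delta_j=\bar\Delta$ implies $\psi_j<0$. The map $\Delta\mapsto\Delta+\psi$, clipped to $[0,\bar\Delta]^{k-1}$, has a fixed point by Brouwer's theorem. There $\psi_j\le0$, with equality unless $\Delta_j=0$.

It remains to check age zero. If all $\psi_j$ vanish, (8) gives $1+m(0)=U_1$. If some $\psi_j<0$, then $x_j=x_{j+1}$ and $1+m(x_j)<U_j$. Repeating this downward gives $1+m(0)<U_1$. ∎

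Fix $\varepsilon\in(0,1)$ and a small $\delta>0$. Cut the data into consecutive blocks $b$ of length $\lfloor\delta d\rfloor$, with last indices $s_b$. For each block keep a vector $h_b$ and a number $J_b$, both initially zero. The $J_b$ define a deterministic profile $J$, and the estimate of $\theta_s$ is

$$\tilde\theta(s)=\sum_b\Sigma_J(s,s_b)h_b .$$

To read block $b$ for the $j$th time, first set $h_b=0$ and $J_b=0$, and compute $\tilde\theta_b=\tilde\theta(s_b)$. Then set

$$J_b=\frac1{(1+\varepsilon)U_j},\qquad h_b=J_b\sum_{i\in b}\big[\tilde\theta_b+\varphi_i(y_i-\varphi_i^T\tilde\theta_b)\big]. \tag{9}$$

When a block is completed at time $t$, read for $j=1,\dots,k$ the block that lies $\lceil x_j/\delta\rceil$ blocks back, if it exists. Then deliver $\tilde\theta(t)$ throughout the next block.

Thus (9) averages LMS steps, and $\tilde\theta$ is a second average. The old contribution of a block is removed before the block is used again.

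**Lemma 2.** *If $\delta$ is small enough, this algorithm has $\limsup V\le(1+\varepsilon)v_k$. It can be run with $S=O(d\log d)$.*

**Proof.** With $X_i=\varphi_i\varphi_i^T-I$ we have $h_b=J_b(\sum_{i\in b}\theta_i+\zeta_b)$, where

$$\zeta_b=\sum_{i\in b}\big[X_i(\theta_i-\tilde\theta_b)+\varphi_ie_i\big].$$

Let $A_b$ be deterministic matrices of norm $O(1/d)$. Let $\chi$ be a linear function of $\Theta$ whose covariance has norm $O(1/d)$. We claim that

$$E\Big|\chi+\sum_bA_b\zeta_b\Big|^2=E|\chi|^2+\sum_b\|A_b\|_F^2\sum_{i\in b}\big(1+E|\theta_i-\tilde\theta_b|^2\big)+o(1). \tag{10}$$

Unfolding the recursion writes $A_b\zeta_b$ as a sum of boundedly many chains

$$\sum_{i_1,\dots,i_p}A_1X_{i_1}A_2X_{i_2}\cdots A_pX_{i_p}\chi_{i_p},$$

where the last factor $X_{i_p}\chi_{i_p}$ may be replaced by $\varphi_{i_p}e_{i_p}$. Each index runs over one block. Consecutive indices run over different blocks, because of the removal step.

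In the inner product of two chains, first integrate over $\Theta$ and $e$. This leaves traces with some number $\nu$ of factors $\varphi_i\varphi_i^T$, and deterministic matrices whose norms have product $O(d^{-\nu-1})$. All the random factors are centered, except a middle one when both chains end in noise.

Apply Wick's formula. A pairing defines a connected graph with $\nu$ edges, whose vertices are the free sample indices and the resulting traces. Each vertex contributes a factor $O(d)$, so only trees survive in the limit. For a tree, the partition of the factors by sample index is non-crossing. Centering excludes singletons other than the middle noise factor, and neighbors within a chain have different indices.

A non-crossing partition has a class that is an interval. That class must therefore be the middle pair or the middle noise factor. Removing it and repeating shows that the two chains are paired as mirror images. The outermost pair gives the factor $\operatorname{tr}(A_1^TA_1')$, multiplied by the corresponding term for the remaining parts. Summing over chains proves (10).

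Suppose that $1+E|\theta_i-\tilde\theta_b|^2\le1/J_b$ has held for $i\in b$ at all earlier readings. By (10), the error of $\tilde\theta(s)$ is at most $o(1)$ larger than if the $\zeta_b$ were the block sums of the noises in the comparison model. In that model the optimal estimate has weights $\Sigma_J(s,i)$ in place of $\Sigma_J(s,s_b)$. So (4) gives, for $|i-s|\le\delta d$,

$$E|\theta_i-\tilde\theta(s)|^2\le m_J(s)+c\sqrt\delta+o(1).$$

At time $t$, the current profile agrees with $J((t-i)/d)\mathbf 1_{i\le t}/(1+\varepsilon)$ except at $O(\delta d)$ indices. The scalar information filters of the comparison model are first-order difference schemes for (7). Knowing $\theta_0$ is at least as good as having observations before time zero. Dividing the precisions by $1+\varepsilon$ multiplies variances by at most $1+\varepsilon$. Hence, by (5),

$$m_J(s)\le(1+\varepsilon)\,m((t-s)/d)+c\delta+o(1).$$

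At a $j$th reading, Lemma 1 now yields

$$1+E|\theta_i-\tilde\theta_b|^2\le(1+\varepsilon)U_j-\varepsilon+c\sqrt\delta+o(1).$$

For small $\delta$ this continues the induction. The case $j=1$ also bounds the prediction error.

Only boundedly many vectors are stored, and boundedly many linear block operations are performed. Their norms have polynomially bounded moments. Clipping and rounding to $O(\log d)$ bits per entry therefore changes $V$ by $o(1)$. ∎

## 4 A Basic Relationship

This section is deterministic. It shows that, within the comparison model, no reading order improves on the one above.

The function $\Psi(J)=\log\det(I+CJ)$ is concave, with partial derivatives $m_J(i)$. The quantity $\Psi(J)-\sum_iJ_im_J(i)$ is twice the Kullback–Leibler divergence of $N(0,\Sigma_J)$ from $N(0,C)$.

Assume $\sum_i J_i=O(d)$, and consider one coordinate, with increment variance $\omega=\gamma^2/d^2$. Under $N(0,\Sigma_J)$ it is a Markov chain with regression coefficients $1-u_t$ and innovation variances $(1-u_t)\omega$, where $0\le u_t\le\omega\sum_i J_i=O(1/d)$. Its variances satisfy

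$$p_t=p_{t-1}+\omega-2u_tp_{t-1}+O(d^{-3}),$$

and it contributes at least $\sum_tu_t^2p_{t-1}/\omega$ to twice the divergence. Put $\tilde p_t=p_t+1/(\Lambda d)$. Completing the square in $u_t$ gives

$$\frac{u_t^2p_{t-1}}\omega+\frac12\log\frac{\tilde p_t}{\tilde p_{t-1}}\ge\frac{\omega}{4\tilde p_t}-O(d^{-2}).$$

Sum over time, and use the Cauchy–Schwarz inequality over the coordinates. With $\varpi_\Lambda=\log(1+\Lambda^2\gamma_+^2)/(2\Lambda)$ we obtain

$$\Psi(J)-\sum_iJ_im_J(i)\ge\sum_i\frac{\tau^2}{4(m_J(i)+1/\Lambda)}-N(\varpi_\Lambda+o(1)). \tag{11}$$

Now let $E_1,\dots,E_L\subset\{1,\dots,N\}$ satisfy $\sum_\ell|E_\ell|\le kN$. For $\varepsilon\in(0,1)$ define profiles $J^\ell$, with errors $m^\ell=m_{J^\ell}$, by $J^0_i=\varepsilon$ and

$$J_i^\ell=\varepsilon+\frac1{1+m^{\ell-1}(i)}\quad(i\in E_\ell),\qquad J_i^\ell=J_i^{\ell-1}\quad(i\notin E_\ell). \tag{12}$$

By induction $J^\ell$ increases and $m^\ell$ decreases with $\ell$. Concavity gives

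$$\Psi(J^L)\le c\varepsilon N+\sum_\ell\sum_i m^{\ell-1}(i)\,(J_i^\ell-J_i^{\ell-1}).$$

Suppose that $i$ belongs to $k_i$ of the sets. Let $V_{i,1},\dots,V_{i,k_i}$ be the corresponding values of $1+m^{\ell-1}(i)$, and let $V_{i,k_i+1}=1+m^L(i)$. Summation by parts yields

$$\Psi(J^L)-\sum_iJ_i^Lm^L(i)\le c\varepsilon N+\sum_i\sum_{j=1}^{k_i}\Big(1-\frac{V_{i,j+1}}{V_{i,j}}\Big). \tag{13}$$

Let $\bar V$ and $\underline V$ be the geometric means over $i$ of $V_{i,1}$ and of $1+m^L(i)$. Define $a\in[0,k)$ by $\underline V=(1-a/k)^k\bar V$. There are at most $kN$ ratios in (13), and their product is $(\underline V/\bar V)^N$. By the inequality of arithmetic and geometric means, the double sum is at most $aN$.

The function $u\mapsto1/(e^u-1+1/\Lambda)$ is convex for $u\ge0$. So (11) and (13) imply, for large $d$,

$$\frac{\tau^2}{4(\underline V-1+1/\Lambda)}\le a+\varpi_\Lambda+c\varepsilon .$$

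Solving for $\bar V$ gives the following statement.

**Lemma 3.** *For each $i$ let $\ell(i)\le L$ be such that $i\notin E_1\cup\dots\cup E_{\ell(i)-1}$. For large $d$, uniformly in the sets $E_\ell$,*

$$\frac1N\sum_i\big(1+m^{\ell(i)-1}(i)\big)\ge\inf_{0\le a<k}\Big(1-\frac ak\Big)^{-k}\Big(1-\frac1\Lambda+\frac{\tau^2}{4(a+\varpi_\Lambda+c\varepsilon)}\Big).$$

## 5 What a Small Memory Can Retain

We next show that (12) limits every algorithm with subquadratic memory.

Take a deterministic $(k,S)$-algorithm with $S=o(d^2)$. Divide its reads into consecutive *epochs* of $\lfloor\delta d\rfloor$ reads. There are $L\le c/\delta$ epochs, of which the last is incomplete or empty. Let $E_\ell$ be the random set of indices read in epoch $\ell$, and define $J^\ell$ by (12).

The *transcript* $T_\ell$ consists of $E_1,\dots,E_\ell$, together with the state and the time at the end of each of these epochs. Write $D$ for all the data, $D_A$ for the samples with indices in $A$, and $D_{-A}$ for the others.

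"With high probability" (whp) means with probability tending to one. All statements concern arbitrary sequences indexed by $d$, and are therefore uniform in the objects involved.

**Lemma 4.** *For each $\varepsilon\in(0,1)$ there is a $\delta>0$ such that, for every $\ell\le L$, every $s\le N$ and every function $\hat\theta$ of $(T_\ell,D_{E_\ell})$,*

$$|\theta_s-\hat\theta|^2\ge m^{\ell-1}(s)-\varepsilon\quad\text{whp}.$$

The proof occupies the rest of the section.

### Gaussian preliminaries

Let $H$ be a deterministic regular family, and put $\bar\delta=\sqrt{\delta\log(1/\delta)}$. Except with probability smaller than any power of $d$:

- The matrices with columns $\varphi_i$ and $H_i\varphi_i$ have norms at most $c\sqrt d$ and $c/\sqrt d$. Moreover $|e|^2\le2N$ and $\max_i|\theta_i|\le c$.
- For every set $U$ with $|U|\le\delta d$,

$$\big\|(\varphi_i^TH_iH_j\varphi_j)_{i,j\in U}-\operatorname{diag}(\|H_i\|_F^2)\big\|\le c\bar\delta/d. \tag{14}$$

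These bounds follow from Bernstein's inequality for Gaussian quadratic forms, with a union bound over nets and over the sets $U$; see [19].

For a deterministic profile $J\in[0,2]^N$ and a time $s$, put $H_i=\Sigma_J(s,i)$ and $m=m_J(s)$, and define

$$G=\sum_iH_i\varphi_ie_i-\big((I+CJ)^{-1}\Theta\big)_s,\qquad q=m+\sum_i(1-J_i)\|H_i\|_F^2 .$$

The vector $G$ is a weighted posterior score. With $F=\operatorname{diag}(\varphi_i\varphi_i^T)$ we have $\operatorname{Cov}(\Theta\mid D)=(I+CF)^{-1}C$ and

$$C(\varphi_ie_i)_i-\Theta=-(I+CF)(\Theta-E[\Theta\mid D]).$$

Hence, given $D$, the vector $G$ is centered and jointly Gaussian with $\Theta$, and

$$\operatorname{Cov}(G,\theta_i\mid D)=-H_i,\qquad \Xi:=\operatorname{Cov}(G\mid D)=H_s-\sum_iJ_iH_i^2+\sum_iH_i\varphi_i\varphi_i^TH_i .$$

Gaussian concentration gives $\|\Xi\|\le c/d$ and $\operatorname{tr}\Xi=q+o(1)$. It also gives, simultaneously for all $i$,

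$$\varphi_i^TH_i\varphi_i=\operatorname{tr}H_i+o(1),\qquad \varphi_i^T\Xi\varphi_i=(\operatorname{tr}H_i)^2+q+o(1).$$

Computing means and variances given $D$ now yields two pairs of estimates, with errors measured in $L^1$. First, for any bounded function $\hat\theta$ of $D$,

$$(\theta_s-\hat\theta)^TG=-m+o(1),\qquad |G|^2=q+o(1). \tag{15}$$

Second, let an index set $b$, a vector $\bar e\in\mathbb R^b$ and an orthogonal projection $P$ on $\mathbb R^b$ be functions of $D$. Assume that $E|\bar e|^2=O(d)$ and that $P$ has expected corank $o(d)$. If $\Phi$ has rows $\varphi_i^T$, $i\in b$, then

$$(e_b-\bar e)^TP\Phi G=\sum_{i\in b}\operatorname{tr}H_i+o(d),\qquad |\Phi G|^2=\sum_{i\in b}\big((\operatorname{tr}H_i)^2+q\big)+o(d). \tag{16}$$

Indeed, given $D$, the vectors $e_b$ and $\Phi G$ have covariances of bounded norm, and their cross-covariance has entries $\varphi_i^TH_i\varphi_j$. The set $b$ in (16) may depend on the data in any way. This is what will permit adaptive reading.

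The profiles $J^\ell$ are random, so we round them. Replace $J\in[0,2]^N$ by its averages over blocks of length $\lfloor\delta d\rfloor$, rounded down to multiples of $\delta$. The result $J'$ has boundedly many possible values. By (4) and (5), for every regular $H$,

$$\Big|\sum_i(J_i-J_i')\|H_i\|_F^2\Big|\le c\sqrt\delta,\qquad |m_J(s)-m_{J'}(s)|\le c\sqrt\delta. \tag{17}$$

When we use $G$ for the rounding of a random profile, we argue for each possible $J'$ and keep the one that occurs.

### Part of the score cannot be predicted

**Lemma 5.** *Given $\varepsilon$, the following holds for all sufficiently small $\delta$ and all $\ell\le L$. Let $H$ be deterministic and regular, and let $A\supset E_\ell$ be determined by $T_\ell$. Put*

$$z=\sum_{i\notin A}H_i\varphi_ie_i,\qquad x=\sum_{i\notin A}(1-J_i^{\ell-1})\|H_i\|_F^2 .$$

*Let $W$ be a function of $(\Theta,D)$ with $e^{o(d)}$ values. Then every function $f$ of $(\Theta,T_\ell,D_A,W)$ satisfies $|z-f|^2\ge x-\varepsilon/4$ whp.*

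**Proof.** We use induction on $\ell$. An integer $K$ is chosen large in terms of $\varepsilon$, and then $\delta$ small. Neither choice depends on $\ell$. A further parameter $\eta$ tends to zero after $d\to\infty$, and $o_\eta(1)$ denotes terms that vanish in this iterated limit.

By a diagonal argument, the lemma for an earlier epoch also applies when $W$ has $e^{2\eta d}$ values, with failure probability $o_\eta(1)$.

Choose an integer $r=o(d)$ such that a transcript together with a subset of $\{1,\dots,N\}$ has at most $e^{r^2}$ possible values. This is possible because $S=o(d^2)$. Put $\lambda=\sqrt{d/r}$, so that $\lambda\to\infty$.

*Step 1: Atoms.* Cut $\{1,\dots,N\}$ into intervals $\sigma$ with lengths between $\eta d/2$ and $\eta d$. We may assume that $H_i$ is constant on each interval. By (4), this changes $z$ and $x$ by $O(\sqrt\eta)$ whp.

The *pattern* of $i$ is the set $\{j\le\ell:i\in E_j\}$. For each interval $\sigma$ and each $\pi\subset\{1,\dots,\ell-1\}$ with $1\le|\pi|\le K$, define the random *atom*

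$$b=\{i\in\sigma\setminus A: i\text{ has pattern }\pi\}.$$

Keep it only if $n=|b|\ge\kappa|\sigma|$, where $\kappa=\delta(L+1)^{-K}$. Assertions about an atom refer to the event that it is kept. Let $b_0$ be the set of indices outside $A$ that have not been read. At most $(k/K+\delta)N$ indices lie outside $A$, $b_0$ and the kept atoms. For $\ell=1$ there are no atoms, so the induction needs no separate start.

A union bound over subsets of $\sigma$ shows that, with overwhelming probability,

$$|e_b|^2+|y_b|^2\le Mn,\qquad M=cK\log(1/\delta). \tag{18}$$

Fix $(\sigma,\pi)$. Let $H_b$ be the value of $H_i$ on $\sigma$, let $j=\max\pi$, and put $b^+=\bigcup_{j'\in\pi}E_{j'}$. Then $b\subset b^+$ and $|b^+|\le K\delta d$.

Given the state and time at the start of an epoch, the event that it reads a specified set and ends in a specified way depends only on the samples in that set. The epochs in $\pi$ read only within $b^+$, and the other epochs up to $\ell$ avoid $b$. Hence, for fixed values $\mathsf t$ and $\beta$,

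$$\mathbf 1\{T_j=\mathsf t,\ b=\beta\}=(\text{a function of }D_{b^+})\cdot(\text{a function of }D_{-\beta}). \tag{19}$$

Introduce the $\sigma$-fields generated by the following variables:

$$\mathcal C:(T_j,b,D_{b^+\setminus b}),\qquad \mathcal F:(\mathcal C,D_b),\qquad \mathcal B:(\mathcal C,\Theta,D_{-b^+}).$$

Equivalently, $\mathcal B$ is generated by $(\Theta,T_\ell,D_{-b})$. The samples are independent given $\Theta$, so (19) shows that

$$D_b\text{ and }D_{-b^+}\text{ are independent given }(\Theta,\mathcal C). \tag{20}$$

Let $\bar e=E[e_b\mid\mathcal F]$. Let $P$ project onto the eigenvectors of $\operatorname{Cov}(e_b\mid\mathcal F)$ with eigenvalues at most $\lambda$. Its expected corank is at most $N/\lambda=o(d)$. Define

$$\tilde e_b=P(e_b-\bar e),\qquad \tilde z_b=H_b\Phi^T\tilde e_b .$$

Given $\mathcal F$, the vector $\tilde e_b$ is centered with covariance at most $\lambda I$. Thus $\tilde e_b^T\bar e$ has second moment at most $\lambda N$. Together with (18), this gives whp

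$$|\tilde e_b|^2\le5Mn,\qquad \tilde e_b^Te_b=|\tilde e_b|^2+o(d). \tag{21}$$

*Step 2: The noise is still uncertain at the last reading.* We show that, except with probability $o_\eta(1)$,

$$|\tilde e_b|^2\ge\sum_{i\in b}(1-J_i^{\ell-1}). \tag{22}$$

Take $s\in\sigma$. Let $G,m,q$ belong to $s$ and to the rounding $J'$ of $J^{j-1}$. Let $z',x'$ be the quantities of the lemma for epoch $j$, the set $b^+$ and the family $\Sigma_{J'}(s,\cdot)$. By (17),

$$q-x'\le m+c\sqrt\delta+cK\delta .$$

Put $\hat G=E[G\mid\Theta,\mathcal F]$ and

$$B=\operatorname{Cov}(G\mid\Theta,\mathcal F)=\operatorname{Cov}(z'\mid\Theta,\mathcal F).$$

By (20), $B$ is a function of $(\Theta,\mathcal C)$. Let $\Pi$ project onto its eigenvectors with eigenvalues above $\lambda/d$, and set $\tilde B=(I-\Pi)B$. With $\hat z=E[z'\mid\Theta,\mathcal F]$ and $f'=\hat z+\Pi(z'-\hat z)$,

$$\operatorname{tr}\tilde B=E\big[|z'-f'|^2\mid\Theta,\mathcal F\big].$$

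Whp, $\Pi$ has rank at most $cd/\lambda$ and $|z'-\hat z|\le c$. So $f'$ is specified to accuracy $1/\lambda$ by $(\Theta,\mathcal F)$ and an index with $(c\lambda)^{cd/\lambda}=e^{o(d)}$ values. This index and the set $b\subset\sigma$ together have at most $e^{2\eta d}$ values. The induction hypothesis for epoch $j$ therefore gives

$$\operatorname{tr}\tilde B\ge x'-\varepsilon/4-o_\eta(1),$$

except with probability $o_\eta(1)$.

For fixed values $(\mathsf t,\beta)$ of $(T_j,b)$, the matrix $\tilde B$ is a function of $(\Theta,D_{-\beta})$. It is thus independent of the regressors in $\beta$. Since $\|\tilde B\|\le\lambda/d$, the Gaussian lower tail bound gives

$$\Pr\big(\operatorname{tr}\Phi_\beta\tilde B\Phi_\beta^T\le|\beta|\operatorname{tr}\tilde B-u\big)\le e^{-u^2r/(4N)} .$$

A union bound over the $e^{r^2}$ values shows that $\operatorname{tr}\Phi B\Phi^T\ge n\operatorname{tr}\tilde B-o(d)$ whp.

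Now take conditional expectations in (16), given $(\Theta,\mathcal F)$. Except with probability $o_\eta(1)$,

$$\tilde e_b^T\Phi\hat G\ge n(m-o_\eta(1)),$$

$$|\Phi\hat G|^2=E\big[|\Phi G|^2\mid\Theta,\mathcal F\big]-\operatorname{tr}\Phi B\Phi^T\le n\big(m^2+m+\varepsilon/4+c\sqrt\delta+cK\delta+o_\eta(1)\big).$$

For small $\delta$ and $\eta$ it follows that

$$|\tilde e_b|^2\ge\frac{2\tilde e_b^T\Phi\hat G}{1+m}-\frac{|\Phi\hat G|^2}{(1+m)^2}\ge n\Big(\frac m{1+m}-\frac\varepsilon2\Big).$$

For $i\in b$ we have $J_i^{\ell-1}=\varepsilon+1/(1+m^{j-1}(i))$ and $|m^{j-1}(i)-m|\le c\sqrt\delta+c\sqrt\eta$. This proves (22).

*Step 3: The state says little about $\tilde z_b$.* Let $\alpha$ be uniform on $[0,\alpha_0]$, with $\alpha_0=\kappa\eta d/2$, and let $\xi\sim N(0,I)$. These variables are drawn independently for each atom. Put

$$Z=\alpha\tilde z_b+\sqrt\alpha\,\xi,\qquad \rho_b=E[\tilde z_b\mid\mathcal B,\alpha,Z].$$

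We claim that, for a constant $c_1$ of the same kind as $c$,

$$|\rho_b|\le c_1Mn/d\quad\text{whp}. \tag{23}$$

Suppose not. Along a subsequence, and for some $n_0\ge\kappa|\sigma|$, the event

$$\Omega_0=\{n_0\le n\le2n_0,\ |\rho_b|>c_1Mn/d\}$$

then has probability bounded away from zero. Let $\Omega$ be its intersection with the whp events $|\tilde e_b|^2\le5Mn$, $|y_b|^2\le Mn$ and $\tilde z_b^TZ\le cn$. Primes will denote conditioning on $\Omega$. With $g=\rho_b/|\rho_b|$, the definition of $\rho_b$ gives

$$E'\,\tilde z_b^Tg\ge c_1Mn_0/d-o(1). \tag{24}$$

Let $Y=(\Theta,D_{-b^+},\alpha,Z)$. We first bound the conditional mutual information:

$$I'(D_b;Y\mid\mathcal C)\le cMn_0. \tag{25}$$

Consider the following reference measure. Choose $\beta$ uniformly among the subsets of $\sigma$ with size in $[n_0,2n_0]$. There are at most $e^{cMn_0}$ of them. Generate the data as usual, except that the $y_i$, $i\in\beta$, are independent standard normal variables. Let $Z=\sqrt\alpha\,\xi$. Run the algorithm and restrict to the event $b=\beta$.

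By (19), $D_b$ and $Y$ are independent given $\mathcal C$ under this measure. The density of $\Pr'$ with respect to it vanishes outside $\Omega$, and on $\Omega$ it is at most

$$\Pr(\Omega)^{-1}e^{cMn_0}\exp\big(|y_b|^2/2+\tilde z_b^TZ\big)\le e^{cMn_0}.$$

Conditional mutual information is at most the divergence from any conditionally independent law. This proves (25).

Under $\Pr'$, draw $r$ conditionally independent copies $Y^1,\dots,Y^r$ given $\mathcal F$. They produce copies $\tilde e^h$ and $g^h$, where $g^h$ is a function of $(\mathcal C,Y^h)$. Put

$$\Gamma=\frac1r\sum_{h=1}^r\tilde e^h(H_bg^h)^T .$$

Then $E'\tilde z_b^Tg=E'\operatorname{tr}\Phi^T\Gamma$. We have $E'[\tilde e_b\tilde e_b^T\mid\mathcal F]\preceq\lambda I/\Pr(\Omega\mid\mathcal F)$. Bessel's inequality bounds the conditional mean of $\Gamma$, and independence bounds its conditional variance. Since $\lambda=o(d/r)$,

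$$E'\|\Gamma\|_F^2\le\frac c{d^2}\Big(\frac\lambda{\Pr(\Omega)}+\frac{Mn_0}r\Big)\le\frac{cMn_0}{d^2r}.$$

Under $\Pr'$, the law of $\Phi$ given $\mathcal C$ has average divergence at most $r^2+\log(1/\Pr(\Omega))$ from the standard Gaussian law, because $(T_j,b)$ has at most $e^{r^2}$ values. By (25) and conditional independence, adding $Y^1,\dots,Y^r$ to the conditioning increases this by at most $cMn_0r$.

Let $\Pi_r$ project onto the span of the vectors $H_bg^h$. For standard Gaussian $\Phi$ and fixed $\Pi_r$ we have $E\exp(\|\Phi\Pi_r\|_F^2/4)\le2^{nr/2}$. The variational formula for divergence therefore gives $E'\|\Phi\Pi_r\|_F^2\le cMn_0r$. Since $\Gamma=\Gamma\Pi_r$,

$$E'\tilde z_b^Tg\le\big(E'\|\Phi\Pi_r\|_F^2\;E'\|\Gamma\|_F^2\big)^{1/2}\le cMn_0/d .$$

This contradicts (24) when $c_1$ is large, and (23) follows.

*Step 4: Adding the atoms.* Put $u_b=\tilde z_b-\rho_b$. We use two identities for the Gaussian channel above [6], [14]. The derivative in $\alpha$ of the mutual information is half the minimum mean square error. The derivative of that error is $-E\|\operatorname{Cov}(\tilde z_b\mid Z)\|_F^2$.

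Apply them conditionally on $\mathcal B$ and on $(\mathcal B,W)$, and average over $\alpha$. If $W$ has $\#W$ values, this gives

$$E\big|E[u_b\mid\mathcal B,W,\alpha,Z]\big|^2\le\frac{2\log\#W}{\alpha_0},\qquad E\|\operatorname{Cov}(u_b\mid\mathcal B,W,\alpha,Z)\|_F^2\le\frac{E|\tilde z_b|^2}{\alpha_0}.$$

Both bounds are $o(1)$. Hence $u_b^Tg\to0$ in probability whenever $g$ is bounded in probability and is a function of $\mathcal B$, $W$ and the channel noises of other atoms.

Write $z_b$ for the part of $z$ with indices in $b$. The last conclusion applies to $g=z-z_b$. It applies to $g=f$, which we may take bounded since $|z|\le c$ whp. It also applies to $g=u_{b'}$ when the patterns of $b$ and $b'$ are disjoint. Indeed, by (20), $u_{b'}$ depends only on $\Theta$, $T_\ell$, $D_{b'^+}$ and its own channel noise, and $b'^+$ does not meet $b$.

Put $u_0=z_{b_0}$. Given $(\Theta,T_\ell,D_{-b_0})$, the unread samples have their original law. So $|u_0|^2=\sum_{i\in b_0}\|H_i\|_F^2+o(1)$ whp. Given also $e$, the vector $u_0$ is Gaussian, whp with covariance at most $(c/d)I$. Its inner products with $z-u_0$ and with the $u_b$ therefore tend to zero. So does $u_0^Tf$, by a union bound over the values of $W$.

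Let $u=u_0+\sum_bu_b$, and write $b\sim b'$ when the patterns intersect. Then whp

$$|z-f|^2\ge2u^T(z-f)-|u|^2=|u_0|^2+2\sum_bu_b^Tz_b-\sum_{b\sim b'}u_b^Tu_{b'}+o(1). \tag{26}$$

By (14), (18), (21) and (23),

$$u_b^Tz_b=\|H_b\|_F^2|\tilde e_b|^2+O(M^2\bar\delta\,|b|/d).$$

For nonempty $\pi'$, let $U(\pi')$ be the union of the kept atoms whose patterns contain $\pi'$. This set lies within one epoch, so the same estimates give

$$\Big|\sum_{b\subset U(\pi')}u_b\Big|^2=\sum_{b\subset U(\pi')}\|H_b\|_F^2|\tilde e_b|^2+O(M^2\bar\delta\,|U(\pi')|/d).$$

By inclusion–exclusion, the last sum in (26) equals the sum of these squares with signs $(-1)^{|\pi'|+1}$. Each index belongs to at most $2^K$ of the sets $U(\pi')$. Consequently, whp,

$$|z-f|^2\ge\sum_{i\in b_0}\|H_i\|_F^2+\sum_b\|H_b\|_F^2|\tilde e_b|^2-c\,2^KM^2\bar\delta .$$

The atoms that violate (22) have expected total size at most $(L+1)^KN\,o_\eta(1)$. Allowing for these and for the discarded indices, we find that with probability $1-o_\eta(1)$,

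$$|z-f|^2\ge x-c\big(1/K+\delta+2^KM^2\bar\delta\big)-o_\eta(1).$$

Choose $K$ and then $\delta$ so that the middle term is below $\varepsilon/8$. Letting $\eta\to0$ completes the induction. ∎

**Proof of Lemma 4.** Since $|\theta_s|\le c$ whp, we may take $\hat\theta$ bounded. Let $G,m,q$ belong to $s$ and to the rounding of $J^{\ell-1}$, and put $\hat G=E[G\mid\Theta,T_\ell,D_{E_\ell}]$. Apply Lemma 5 with $A=E_\ell$. Together with (15) and (17), it gives whp

$$(\theta_s-\hat\theta)^T\hat G=-m+o(1),\qquad |\hat G|^2\le q-x+\varepsilon/4+o(1)\le m+\varepsilon/2 .$$

Therefore

$$|\theta_s-\hat\theta|^2\ge-2(\theta_s-\hat\theta)^T\hat G-|\hat G|^2\ge m-\varepsilon/2-o(1).$$

One more use of (17) finishes the proof. ∎

## 6 Connections to LMS and the Kalman Filter

**Theorem 1.** *Let Assumption A hold, let $N=\lfloor\Lambda d\rfloor$, and let $k\ge1$ be an integer. Let $v_k$ and $v_\infty$ be given by (3). For every $\epsilon>0$ there is a $\Lambda_0$ such that the following holds for each fixed $\Lambda\ge\Lambda_0$.*

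*(a) Every sequence of $(k,S)$-algorithms with $S=o(d^2)$ satisfies $\liminf_{d\to\infty}V\ge v_k-\epsilon$.*

*(b) There is a sequence of $(k,S)$-algorithms, with $S=O(d\log d)$ and a reading order fixed in advance, for which $\limsup_{d\to\infty}V\le v_k+\epsilon$.*

*(c) The Kalman filter satisfies $\limsup_{d\to\infty}|V-v_\infty|\le\epsilon$.*

**Remark 1.** The number $v_1$ solves $v=R_2+\tau\sqrt v$. This is the limiting steady-state error of (2) with gain $\operatorname{diag}(\gamma_j)/(d\sqrt{v_1})$ in normalized coordinates. With one read per sample and subquadratic memory, no averaging or other processing improves on LMS with that gain.

**Remark 2.** For slow drift,

$$v_k=R_2+\tau\sqrt{R_2}+\frac{3+1/k}8\,\tau^2+O(\tau^3).$$

The first-order term is the classical optimum for slow variations [8], [9]. As $\tau^2/R_2\to\infty$, the ratio $v_k/\tau^2$ tends to $\frac14(1+1/k)^{k+1}$. This is $1$, $0.844$ and $0.790$ for $k=1,2,3$, and $e/4=0.680$ for the Kalman filter. At both extremes a second reading closes about half of the gap.

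**Remark 3.** If $Q$ and $R_1$ are diagonal, the algorithm in (b) uses $4kd+O(1)$ arithmetic operations per sample on average, once its weights have been computed. The constants in this bound and in $S$ depend on $k$, $\Lambda$ and $\epsilon$.

**Proof.** Part (b) is Lemma 2.

For (a), fix the random numbers of the algorithm, so that it is deterministic. Let $\ell(t)$ be the epoch in progress when $\hat\theta_t$ is delivered. Sample $t$ has not been read in any earlier epoch. On the event $\ell(t)=\ell$, the output is a function of $(T_\ell,D_{E_\ell})$. Apply Lemma 4 to each of the boundedly many values of $\ell$. This gives

$$V\ge E\,\frac1N\sum_t\big(1+m^{\ell(t)-1}(t)\big)-\varepsilon-o(1).$$

Lemma 3 bounds the average for every realization of the reading order. Its bound tends to $v_k$ as first $\varepsilon\to0$ and then $\Lambda\to\infty$.

For (c), Lemma 2 holds for every $k$ and $\Lambda$. The optimality of the Kalman filter thus gives $\limsup V\le v_\infty$.

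For the other direction, let $\nu_t$ be its innovation variances given the regressors. Their product is the determinant of the conditional covariance of $(y_t)$, so

$$\prod_t\nu_t^{-1/2}=E_\Theta\exp\Big(-\frac12\sum_t(\varphi_t^T\theta_t)^2\Big).$$

Given $\Theta$, the variables $\varphi_t^T\theta_t$ are distributed as $\xi_t|\theta_t|$, with independent standard normal $\xi_t$. Jensen's inequality therefore yields

$$V^{-N/2}\le E\,e^{-\Psi(J)/2},\qquad J_t=\xi_t^2 .$$

For a large constant $c_2$, the event $\sum_t J_t>c_2N$ has probability at most $v_\infty^{-N}$, and $\Psi\ge0$ on it. Outside this event (11) applies.

By (5), for each $\delta>0$ there is a family of nonnegative functions $\bar m$, of size bounded in $d$, such that every $m_J$ satisfies $\bar m\le m_J\le\bar m+\delta$ for one of them. For a fixed $\bar m$,

$$E\exp\Big(-\frac12\sum_t\xi_t^2\bar m(t)\Big)=\prod_t(1+\bar m(t))^{-1/2}.$$

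Summing over the family gives

$$\liminf V\ge e^{-\varpi_\Lambda}\inf_{m\ge0}\,(1+m)\exp\frac{\tau^2}{4(m+\delta+1/\Lambda)} .$$

The right-hand side tends to $v_\infty$ as $\delta\to0$ and $\Lambda\to\infty$. ∎

## 7 Conclusions

We asked how much tracking accuracy can be obtained with a small working memory and a given number of data reads. For the Gaussian random walk model, in the limit of high dimension and long horizon, the answer is (3). LMS and the Kalman filter are its two end points, and the factor $(1-a/k)^{-k}$ interpolates between them.

An optimal scheme needs only block averages of LMS steps, a second weighted average, and a fixed list of ages at which samples are read again. Nonlinear processing and data-dependent selection of samples bring no further gain. No fixed number of reads per sample attains the Kalman error with subquadratic memory.

The result uses independent Gaussian regressors, and the matching algorithm uses the covariances. It does not cover shift-structured regressors, for which a window of $O(d)$ samples consists of only $O(d)$ numbers.
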